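\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bGB}{\hat{\boldsymbol{\beta}}_{\mathrm{CPL,GB}}}

\title{An Elementary Proof of the Bias Rate of the Generalized Bayes Estimator in Cox Regression Models Using a Quadratic Lower Bound and Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

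\begin{document}
\maketitle

\begin{abstract}
\noindent
The composite partial likelihood of Tamano and Tomo makes Gibbs sampling possible in Cox regression, and their main theorem states that the resulting posterior mean has bias $O(n^{-1/2})$.
However, their argument passes through a Laplace expansion of the posterior and the asymptotic normality of a $Z$-estimator.
We give a short, self-contained proof with two elements: (i) a quadratic lower bound on the loss that holds for every dataset, and (ii) a bound on the posterior average of the loss by Jensen's inequality.
The proof uses no limit theorem and only part of the original assumptions.
It also gives the stronger conclusion that the mean squared error is $O(n^{-1})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Cox model \citep{cox1972} relates covariates to a censored event time, and the partial likelihood \citep{cox1975} removes its unknown baseline hazard.
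General Bayesian updating \citep{bissiri2016} builds a posterior from a loss function, so a Bayesian analysis can remove the baseline hazard in the same way.

\citet{tamano2025} chose a loss that compares subjects two at a time.
Each term is logistic, so the augmentation of \citet{polson2013} yields a Gibbs sampler, called GS4Cox.
Their Theorem~3.3 supports this choice by stating that the posterior mean has bias $O(n^{-1/2})$.
Its proof approximates the posterior mean by the minimizer of the loss and then studies that minimizer.

In this study, we prove the theorem without introducing the minimizer.
First, we show that the squared distance from any parameter value to the truth is at most a constant times its empirical excess loss, plus a random error with mean $O(n^{-1})$.
Second, we show that the posterior average of the excess loss has mean at most $O(n^{-1})$.
Integrating the first bound against the posterior proves the theorem.

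Section~\ref{sec:related} describes the estimator and the earlier work.
Section~\ref{sec:proposed} states the two bounds and the theorem, and Section~\ref{sec:discussion} discusses their scope.
Appendix~\ref{app:proofs} contains the assumptions and all proofs.

\section{Related Work}
\label{sec:related}

This section fixes the notation, recalls the existing proof, and identifies the sources of our tools.

\subsection{Composite Partial Likelihood}
\label{subsec:cpl}

Let $\cD_i=(T_i,\delta_i,\bX_i)$, $i=1,\dots,n$, with $n\ge2$, be independent and identically distributed observations from a Cox model with true coefficient $\bbeta_0\in\mathbb{R}^p$.
Here $T_i$ is the observed time, $\delta_i$ the event indicator, and $\bX_i$ the covariate vector.
We write $\E$ for expectation over the data, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix.

With the convex function $f(s):=\log(1+e^{-s})$, the log-composite partial likelihood of \citet{tamano2025} is
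\begin{equation*}
  \ell_n(\bbeta):=-\sum_{i\ne j}\delta_i\boldsymbol{1}\{T_j\ge T_i\}\,f\bigl((\bX_i-\bX_j)^\top\bbeta\bigr).
\end{equation*}
Given a prior $\pi$ on a parameter space $\cB$ and a fixed learning rate $\eta>0$, the generalized posterior and the generalized Bayes estimator are
\begin{equation*}
  \pi^\ast(\dd\bbeta)\propto\exp\{\eta\,\ell_n(\bbeta)\}\,\pi(\dd\bbeta),
  \qquad
  \bGB:=\int\bbeta\,\pi^\ast(\dd\bbeta).
\end{equation*}

\subsection{Laplace Expansion of the Posterior Mean}
\label{subsec:laplace}

\citet{tamano2025} work in the Bernstein--von Mises framework of \citet{miller2021}.
They expand the loss and the log-prior around the maximizer of $\ell_n$, compare the posterior with a Gaussian law, and obtain an expansion of $\bGB$ with remainder $o_p(n^{-1})$.
They then apply the central limit theorem for $Z$-estimators to the maximizer and take expectations.
This last step requires a moment bound or uniform integrability, which is not established there.

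Moment bounds for Bayes-type estimators have been obtained in other settings from polynomial large deviation inequalities \citep{yoshida2011} and, for log-concave models, from concentration inequalities and tests \citep{gadat2020}.

\subsection{Convexity and PAC-Bayesian Bounds}
\label{subsec:tools}

\citet{hjort1993} showed how convexity shortens asymptotic proofs in logistic and Cox regression, and \citet{bose1998} treated minimizers of convex $U$-statistics.
Our first bound is a form of the basic inequality of $M$-estimation \citep{vandegeer2000}.
It uses the familiar exponential control of logistic curvature (see, e.g., \citealp{bach2010}) and the variance calculation of \citet{hoeffding1948}.

Our second bound is the Gibbs variational inequality, applied to the prior conditioned on a small set.
This is a standard PAC-Bayesian device \citep{zhang2006,catoni2007,alquier2024}.
The closest use of it that we know is by \citet{ridgway2014}, who bound the excess risk of a Gibbs posterior for a bounded pairwise ranking loss.
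They rely on exponential inequalities and take an inverse temperature of order at most $n$.
The concentration rates of \citet{syring2023} also rest on exponential moments.
Here the inverse temperature has order $n^2$, and second moments suffice.

\section{Proposed Proof}
\label{sec:proposed}

Both elements of the proof concern the empirical excess loss.
Put $N:=\binom n2$, $t:=\eta N$, and $\bZ_{ij}:=\delta_i\boldsymbol{1}\{T_j\ge T_i\}(\bX_i-\bX_j)$, and define
\begin{equation}
  \Delta_n(\bbeta):=\frac{\ell_n(\bbeta_0)-\ell_n(\bbeta)}{N}
  =\frac1N\sum_{i\ne j}\bigl\{f(\bZ_{ij}^\top\bbeta)-f(\bZ_{ij}^\top\bbeta_0)\bigr\}.
  \label{eq:excess}
\end{equation}
Thus $\Delta_n$ is convex on $\mathbb{R}^p$, $\Delta_n(\bbeta_0)=0$, and $\pi^\ast\propto e^{-t\Delta_n}\pi$.
Conditions \ref{c1}--\ref{c3} below are listed in Section~\ref{app:conditions}.
Each is contained in the conditions (RC1)--(RC8) of \citet{tamano2025}.

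\subsection{Two Bounds on the Excess Loss}

\begin{proposition}\textbf{\textup{(Quadratic lower bound)}}
\label{prop:lower}
Under \ref{c1}--\ref{c3}, there are a constant $\lambda>0$ and random variables $V_n\ge0$ with $\E[V_n]=O(n^{-1})$ such that, for every dataset,
\begin{equation*}
  \lambda\|\bbeta-\bbeta_0\|^2\le\Delta_n(\bbeta)+V_n
  \qquad\text{for all }\bbeta\in\cB.
\end{equation*}
\end{proposition}

\begin{proposition}\textbf{\textup{(Posterior average of the excess loss)}}
\label{prop:upper}
Under \ref{c1} and \ref{c2}, there is a constant $C$ such that, for all $n\ge2$,
\begin{equation*}
  \E\left[\int\Delta_n\dd\pi^\ast\right]\le\frac Cn.
\end{equation*}
\end{proposition}

\noindent
Proposition~\ref{prop:lower} says that a parameter value with small excess loss is close to $\bbeta_0$.
Proposition~\ref{prop:upper} says that a posterior draw has small excess loss on average.
They are proved in Sections~\ref{app:lower} and \ref{app:upper}.

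\subsection{Bias Rate of the Generalized Bayes Estimator}

\begin{theorem}\textbf{\textup{(Bias and mean squared error under composite partial likelihood)}}
\label{thm:main}
Under \ref{c1}--\ref{c3}, for every fixed $\eta>0$,
\begin{equation*}
  \E\bigl[\|\bGB-\bbeta_0\|^2\bigr]=O(n^{-1})
  \qquad\text{and}\qquad
  \E\bigl[\bGB\bigr]-\bbeta_0=O(n^{-1/2}).
\end{equation*}
\end{theorem}

\noindent
The second conclusion is Theorem~3.3 of \citet{tamano2025}.
Section~\ref{app:main} derives both conclusions from the two propositions.

\subsection{Dependence on the Learning Rate}

The Laplace expansion of \citet{tamano2025} is written for a loss with $n$ terms.
This corresponds to $t$ of order $n$, whereas the posterior in their theorem has $t$ of order $n^2$.
The next result, which is not needed for Theorem~\ref{thm:main}, covers both normalizations.
Its extra condition \ref{c4} also follows from their assumptions.

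\begin{proposition}\textbf{\textup{(Learning rates depending on the sample size)}}
\label{prop:rate}
Under \ref{c1}--\ref{c4}, there is a constant $C$ such that, for all $n\ge2$ and all nonrandom $\eta$ with $t=\eta N\ge1$,
\begin{equation*}
  \E\bigl[\|\bGB-\bbeta_0\|^2\bigr]\le C\left(\frac1n+\frac1t\right).
\end{equation*}
\end{proposition}

\noindent
Hence the bias remains $O(n^{-1/2})$ whenever $n\eta$ is bounded away from zero.
The proof is in Section~\ref{app:rate}.

\section{Discussion}
\label{sec:discussion}

We obtained the bias rate from Taylor's formula, a variance calculation, and Jensen's inequality.
Two features of the problem keep the proof short.
First, the logistic curvature is bounded below, on the whole parameter space, by a single matrix with bounded summands.
Its fluctuation can be absorbed into the same error term as the score, so we need no consistency step, uniform law of large numbers, or exceptional event.
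Second, the exponent of the posterior contains order $n^2$ terms.
A crude bound on the normalizing constant therefore costs only $O(n^{-2}\log n)$ in prior mass, and no Gaussian approximation is required.

Like the original theorem, our result assumes a compact parameter space, so a Gaussian prior must be truncated to it.
We do not address the Bernstein--von Mises and calibration statements of \citet{tamano2025}.

\newpage
\appendix

\section{Omitted Proofs}
\label{app:proofs}

\subsection{Regularity Conditions}
\label{app:conditions}

Write $\bh:=\bbeta-\bbeta_0$.
The pairwise score and its average are
\begin{align*}
  \psi_{\bbeta}(\cD_i,\cD_j)&:=-f'(\bZ_{ij}^\top\bbeta)\bZ_{ij}-f'(\bZ_{ji}^\top\bbeta)\bZ_{ji},\\
  \Psi_n(\bbeta)&:=\frac1N\sum_{i<j}\psi_{\bbeta}(\cD_i,\cD_j)=-\nabla\Delta_n(\bbeta).
\end{align*}
These are the functions $\psi_{\bbeta}$ and $\Psi_n$ of \citet{tamano2025}.
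We assume the following.
\begin{enumerate}[label=\textup{(C\arabic*)}]
  \item\label{c1} The set $\cB$ is compact with $\bbeta_0$ in its interior. The prior is a probability measure on $\cB$ whose density is continuous and positive near $\bbeta_0$.
  \item\label{c2} The mean score $\Psi(\bbeta):=\E[\psi_{\bbeta}(\cD_1,\cD_2)]$ exists on $\cB$ and vanishes exactly at $\bbeta_0$.
  \item\label{c3} $\E[\|\psi_{\bbeta_0}(\cD_1,\cD_2)\|^2]<\infty$.
\end{enumerate}
Conditions \ref{c1} and \ref{c2} are parts of their (RC1) and (RC2).
Condition \ref{c3} says that the covariance matrix $\boldsymbol{K}_0=\operatorname{Var}[\psi_{\bbeta_0}(\cD_1,\cD_2)]$ in their (RC8) exists.

For Proposition~\ref{prop:rate} only, we add one more condition.
\begin{enumerate}[label=\textup{(C\arabic*)},start=4]
  \item\label{c4} $\E[\Delta_n(\bbeta)]=O(\|\bh\|^2)$ as $\bh\to\boldsymbol{0}$. (The left side does not depend on $n$.)
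\end{enumerate}
This follows by taking expectations in Taylor's formula at $\bbeta_0$: the mean score vanishes, the mean Hessian is their finite matrix $\boldsymbol{J}_{0,\mathrm{CPL}}$, and their (RC3) bounds the third derivatives near $\bbeta_0$ by a constant.

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{proof}
Let $M:=\max_{\bbeta\in\cB}\|\bbeta\|>0$ and
\begin{equation*}
  \bA_n:=\frac1{8N}\sum_{i\ne j}e^{-M\|\bZ_{ij}\|}\bZ_{ij}\bZ_{ij}^\top,
  \qquad
  \bA:=\E[\bA_n].
\end{equation*}
The summands are bounded, and $\bA$ does not depend on $n$.
Moreover, $\bA$ is positive definite.
Otherwise $\bZ_{12}^\top\bv=\bZ_{21}^\top\bv=0$ almost surely for some $\bv\ne\boldsymbol{0}$, so $\Psi(\bbeta_0+s\bv)=\Psi(\bbeta_0)$ for all small $s$, contrary to \ref{c2}.
Let $2\lambda$ be the smallest eigenvalue of $\bA$.

We have $f''(s)=e^{-|s|}/(1+e^{-|s|})^2\ge e^{-|s|}/4$.
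For $\bbeta\in\cB$, every $s$ between $\bZ_{ij}^\top\bbeta_0$ and $\bZ_{ij}^\top\bbeta$ satisfies $|s|\le M\|\bZ_{ij}\|$.
Apply Taylor's formula to each term of \eqref{eq:excess}, and then use $\|\bh\|\le2M$.
With $W_n:=\|\Psi_n(\bbeta_0)\|+2M\|\bA_n-\bA\|$, this gives
\begin{equation*}
  \Delta_n(\bbeta)
  \ge\bh^\top\bA_n\bh-\bh^\top\Psi_n(\bbeta_0)
  \ge2\lambda\|\bh\|^2-W_n\|\bh\|
  \ge\lambda\|\bh\|^2-\frac{W_n^2}{4\lambda}.
\end{equation*}

Set $V_n:=W_n^2/(4\lambda)$.
By \ref{c2}, \ref{c3}, and the boundedness noted above, each entry of $\Psi_n(\bbeta_0)$ and of $\bA_n-\bA$ is the average over the $N$ pairs of a fixed function of $(\cD_i,\cD_j)$ with mean zero and finite variance, say $\sigma^2$.
Disjoint pairs give independent terms, and each pair meets $2n-3$ pairs, itself included.
The second moment of the entry is therefore at most $(2n-3)\sigma^2/N\le4\sigma^2/n$.
Hence $\E[V_n]=O(n^{-1})$.
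\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

\begin{proof}
Convexity gives $-\bh^\top\Psi_n(\bbeta_0)\le\Delta_n(\bbeta)\le-\bh^\top\Psi_n(\bbeta)$.
By \ref{c2}, the function $g(\bbeta):=\E[\Delta_n(\bbeta)]$ is therefore finite on $\cB$, and it does not depend on $n$.
Fix a closed cube $Q$ centered at the origin such that $\bbeta_0+Q\subset\cB$ and the prior density lies between two positive constants on $\bbeta_0+Q$.
There $g$ is convex, so it is at most its largest value $G$ at a vertex.
Put $S:=\bbeta_0+n^{-1}Q$.
Then $g\le G/n$ on $S$, by convexity and $g(\bbeta_0)=0$.
Also, $\pi(S)\ge cn^{-p}$ for a constant $c>0$.

Let $\pi_S$ be the prior conditioned on $S$.
Jensen's inequality, first for $\pi^\ast$ and then for $\pi_S$, yields
\begin{equation}
  \exp\left(t\int\Delta_n\dd\pi^\ast\right)
  \le\int e^{t\Delta_n}\dd\pi^\ast
  =\frac1{\int e^{-t\Delta_n}\dd\pi}
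  \le\frac1{\pi(S)}\exp\left(t\int\Delta_n\dd\pi_S\right).
  \label{eq:jensen}
\end{equation}
Take logarithms, divide by $t=\eta\binom n2$, and take expectations.
Tonelli's theorem applies because $\Delta_n$ has the integrable lower bound $-\bh^\top\Psi_n(\bbeta_0)$.
We obtain
\begin{equation*}
  \E\left[\int\Delta_n\dd\pi^\ast\right]
  \le\int g\dd\pi_S+\frac1t\log\frac1{\pi(S)}
  \le\frac Gn+\frac{2\log(n^p/c)}{\eta\,n(n-1)}
  \le\frac Cn.
  \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Jensen's inequality and Proposition~\ref{prop:lower} give
\begin{equation*}
  \lambda\|\bGB-\bbeta_0\|^2
  \le\lambda\int\|\bh\|^2\dd\pi^\ast
  \le\int\Delta_n\dd\pi^\ast+V_n.
\end{equation*}
By Propositions~\ref{prop:lower} and \ref{prop:upper}, the right side has expectation $O(n^{-1})$.
Therefore
\begin{equation*}
  \bigl\|\E[\bGB]-\bbeta_0\bigr\|^2\le\E\bigl[\|\bGB-\bbeta_0\|^2\bigr]=O(n^{-1}).
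  \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}
\label{app:rate}

When $t$ has order $n$, the logarithm in Section~\ref{app:upper} is no longer negligible.
We remove it by the localization idea of \citet{catoni2007}; see also \citet[Section~4.5]{alquier2024}.

\begin{proof}
Let $S:=\bbeta_0+t^{-1/2}Q$, with $Q$ and $g$ as in Section~\ref{app:upper}.
All constants below are positive and independent of $n$ and $t$.
We have $\pi(S)\ge ct^{-p/2}$.
By \ref{c4} and the bound $g\le G$ on $\bbeta_0+Q$, we also have $g\le C_1/t$ on $S$.
Integrating separately over $\bbeta_0+Q$ and its complement gives
\begin{equation*}
  \int e^{-t\lambda\|\bh\|^2/2}\dd\pi\le C_2t^{-p/2}+e^{-c_2t}\le C_3\,\pi(S).
\end{equation*}
Jensen's inequality, Proposition~\ref{prop:lower}, and the last inequality in \eqref{eq:jensen}, which holds for any $S$ with $\pi(S)>0$, now give
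\begin{align*}
  \exp\left(\frac{t\lambda}2\|\bGB-\bbeta_0\|^2\right)
  &\le\frac{\int e^{t\lambda\|\bh\|^2/2-t\Delta_n}\dd\pi}{\int e^{-t\Delta_n}\dd\pi}
  \le\frac{e^{tV_n}\int e^{-t\lambda\|\bh\|^2/2}\dd\pi}{\int e^{-t\Delta_n}\dd\pi}\\
  &\le C_3\exp\left(tV_n+t\int\Delta_n\dd\pi_S\right).
\end{align*}
Taking logarithms and expectations as before, we conclude that
\begin{equation*}
  \frac\lambda2\,\E\bigl[\|\bGB-\bbeta_0\|^2\bigr]\le\E[V_n]+\frac{C_1+\log C_3}{t}.
\end{equation*}
Since $V_n$ does not depend on $\eta$ and $\E[V_n]=O(n^{-1})$, the claim follows.
\end{proof}

\end{document}
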